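\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\normop}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\normtv}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title[Nonsmooth Langevin at Dimension-Free Stepsizes]{Contraction, Mixing Times and Privacy for the Nonsmooth Langevin Algorithm at Dimension-Free Stepsizes}
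\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The subgradient step of a nonsmooth convex potential is discontinuous, and mixing and privacy bounds based on its modulus of continuity pay for its largest jump. For $\ell_1$ and total variation potentials in dimension $d$, this confines the stepsize of the Langevin algorithm (LA) to order $1/d$. We show that the noise already present in the algorithm removes this cost. Suppose that the nonsmooth part of the potential is a sum of convex terms, each depending on a bounded number of arbitrary linear forms. Then the iteration, observed halfway through each noise addition, is nonexpansive in $2$-Wasserstein distance, with no additive error, under an operator norm condition on the stepsize. For strongly log-concave Lasso and total variation posteriors with bounded parameters, LA therefore reaches its stationary distribution in $O(\log d)$ iterations at a stepsize independent of $d$. The same stepsizes give mixing time $O(D^2/\eta)$ on any convex set of diameter $D$ if half of the noise is added after the projection, whereas the usual projected algorithm can be exponentially slow. We also bound the privacy loss of noisy gradient descent, uniformly in time, at noise levels far below the Lipschitz constant of the objective. The main tool is a dimension-free trace inequality, proved by conditioning successively on the arguments of the nonsmooth terms.
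\end{abstract}

\maketitle

\begin{small}
\noindent{\bf Keywords:} Langevin Algorithm, Nonsmooth Potentials, Wasserstein Contraction, Privacy Amplification by Iteration
\end{small}

\section{Introduction}

Many log-concave distributions $\pi\propto e^{-f}$ used in statistics and imaging have a nondifferentiable potential. Sparsity priors, total variation priors, and absolute or hinge losses are standard examples. A simple method for approximate sampling is the Langevin algorithm
\begin{equation}\label{LA}\tag{LA}
X_{t+1}=X_t-\eta\nabla f(X_t)+\sqrt{2\eta}\,\xi_t,
\end{equation}
where $\nabla f$ denotes a subgradient and the $\xi_t$ are independent standard Gaussians in $\R^d$. With a different noise level, the same recursion is the noisy gradient descent used in differential privacy.

If $f$ is convex and smooth, the map $\Phi=I-\eta\nabla f$ is nonexpansive for small $\eta$. Privacy Amplification by Iteration (PABI) turns this property into dimension-free privacy and mixing bounds \citep{FMTT,AT22,AT23}. \citet{BFG} extended the method to nonsmooth potentials. For a convex and $L$-Lipschitz $f$, they start from the inequality $\norm{\Phi(x)-\Phi(y)}^2\le\norm{x-y}^2+4\eta^2L^2$ of \citet{BFGT}. For two runs of the algorithm projected onto a set of diameter $D$, they obtain
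\begin{equation}\label{eq:BFG}
\KL(X_T\|X_T')\le \frac{D^2}{4\eta T}+\eta L^2\ln(eT).
\end{equation}
This recovers the mixing time of the smooth case when $\eta\lesssim1/L^2$, up to a logarithm.

The application that motivates their mixing bounds is the posterior proportional to $\exp(-\norm{Ax-b}^2-\norm{Bx}_{p+1}^{p+1})$, with $0\le p\le1$. Here the dimension returns through $L$. For $p=0$ and $B=I$ we have $L^2\ge d$, so the stepsize must be at most of order $1/d$. Since the shifts behind \eqref{eq:BFG} are optimal, tuning the argument further does not help. Yet if $A$ is diagonal and well conditioned, \eqref{LA} is a product of one-dimensional chains, and it mixes in $O(\log d)$ steps at a constant stepsize. Does this persist when the kinks of the potential interact through general matrices $A$ and $B$? We show that it does.

\subsection{Our Results}

We consider potentials of the form
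\begin{equation}\label{eq:potential}
f(x)=g(x)+\sum_{i=1}^Nf_i(P_ix),
\end{equation}
where $P_i$ is the orthogonal projection onto a subspace $E_i$ of dimension at most $r$, and $f_i:E_i\to\R$ is convex. The number of terms and the relative position of the subspaces are arbitrary. Let $\omega_0$ and $\omega_i$ be moduli of continuity of $\nabla g$ and $\nabla f_i$; they need not tend to zero at the origin. We define the \emph{smoothness at scale $s$} by
\begin{equation}\label{eq:beta}
\beta(s)=\frac1s\Big(\omega_0(s)+r\Big\|\sum_{i=1}^N\omega_i(s)P_i\Big\|_{\mathrm{op}}\Big).
\end{equation}
For an iteration with noise variance $2s^2$, so that $s=\sqrt\eta$ in \eqref{LA}, our only stepsize condition is
\begin{equation}\label{C}\tag{C}
\eta\,\beta(s)\le10^{-3}.
\end{equation}
The moduli are added as matrices, so kinks in different directions do not accumulate. Table~\ref{table} shows the effect.

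\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
{\small Nonsmooth part of $f$} & {\small \citet{BFG}} & {\small Condition \eqref{C}}\\
\hline
{\small $\norm{Bx}_1$, where $B$ has $N$ unit rows} & $1/N$ & $\normop{B}^{-4}$\\
\hline
{\small Total variation on $d$ pixels} & $1/d$ & $1$\\
\hline
{\small $\norm{x}_{p+1}^{p+1}$, $0\le p\le1$} & $d^{-(1-p)/(1+p)}$ & $1$\\
\hline
\end{tabular}
\vspace{1ex}
\caption{Stepsizes for the Langevin algorithm, up to constants. The middle column bounds from above the stepsizes covered by \citet[Theorem 4.2]{BFG}.}\label{table}
\end{table}

\textit{Contraction without smoothness.} Write each noise vector as the sum of two independent halves, and observe the iteration between them. This gives the Markov kernel
\[
Q(x,\cdot)=\text{law of }\ \Phi(x+s\xi)+s\xi'.
\]
The algorithm itself is unchanged. Our main result is that $Q$ behaves like the gradient step of a smooth convex function.

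\begin{theorem}[Abridged version of Theorem~\ref{thm:main}]
Suppose that \eqref{C} holds and that $g$ is smooth and $\kappa$-strongly convex, with $\kappa\ge0$. Then
\[
W_2^2(\delta_xQ,\delta_yQ)\le(1-\eta\kappa)\norm{x-y}^2\qquad\text{for all }x,y\in\R^d.
\]
\end{theorem}

Consequently, the terms $f_i$ produce no analogue of the second term in \eqref{eq:BFG}. The full theorem also allows $g$ to be nonsmooth or strongly dissipative, and then the additive error comes from $g$ alone.

The proof does not use a synchronous coupling. Moving $x$ transfers mass across the kinks of $f$, and we bound the cost of this transfer after the second half of the noise is added. The cost is small provided that the noisy output reveals little about whether the input was near a given kink. This is delicate, because all the other terms also carry information about that event. To control it we condition on the argument of one term, which leads to a problem of the same type in fewer dimensions. The constants deteriorate with each conditioning, but each constant depends on the next one only through its \emph{square root}. The recursion therefore gives a universal bound, whatever its length.

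\textit{Mixing times.} The contraction gives the following bound for the unmodified algorithm.

\begin{theorem}[Abridged version of Theorem~\ref{thm:strong}]
Suppose that \eqref{C} holds with $s=\sqrt\eta$ and that $g$ is smooth and $\kappa$-strongly convex, with $\kappa>0$. Then \eqref{LA} started at $x$ is within total variation $\varepsilon$ of its stationary distribution after
\[
O\Big(\frac1{\eta\kappa}\ln\frac{d+\eta\norm{\nabla f(x)}^2}{\eta\kappa\varepsilon}\Big)\quad\text{iterations.}
\]
\end{theorem}

For the posterior above, this is $O(\log(d/\varepsilon))$ whenever $A^{\top}A$ has spectrum in a fixed compact subset of $(0,\infty)$, $B$ has unit rows and bounded operator norm, and $\norm{\nabla f(x)}$ is polynomial in $d$.

On a compact convex set, the position of the projection matters. If it is applied between the two halves of the noise, the mixing time is at most $\lceil D^2/\eta\rceil\lceil\log_2(1/\varepsilon)\rceil$ under \eqref{C} (Theorem~\ref{thm:convex}). This is the bound of \citet{BFG}, at stepsizes that can be larger by a factor of order $d$. If the projection is applied after all the noise, the mixing time can be $e^{\Omega(\eta d)}$ already for $f=\norm{\cdot}_1$. We also show that \eqref{C} cannot be relaxed by more than a constant factor (Proposition~\ref{prop:lower}).

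\textit{Privacy.} For nondifferentiable losses, the privacy bound of \citet{BFG} contains a term that does not vanish as the sample size $n$ grows. Under \eqref{C} there is no such term.

\begin{theorem}[Abridged version of Theorem~\ref{thm:privacy}]
Consider noisy gradient descent with noise variance $\eta^2\sigma^2$ and gradient sensitivity $2L/n$. Suppose that the objectives satisfy \eqref{C}, with $g$ smooth and $\kappa$-strongly convex, and that $n\sigma\sqrt{\eta\kappa}\ge3L$. After any number of iterations, the last iterate is $(\varepsilon,\delta)$-differentially private with
\[
\varepsilon=\frac{12L\ln(4/\delta)}{n\sigma\sqrt{\eta\kappa}}.
\]
\end{theorem}

A regularizer $\lambda\norm{x}_1$ requires only $\sigma\gtrsim\lambda$, although its Lipschitz constant is $\lambda\sqrt d$. A support vector machine with public isotropic features and private labels requires only $\sigma\gtrsim L/d$.

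As in \citet{AT23} and \citet{BFG}, mixing refers to the stationary distribution of the discrete chain, and we do not study its bias. Unlike theirs, our divergence bounds are for KL and do not cover R\'enyi orders above one. We have not optimized numerical constants, and we do not know whether the factor $r$ in \eqref{eq:beta} is needed.

\subsection{Related Work}

Subgradient Langevin schemes have been analyzed by \citet{DMM}, \citet{Lehec}, \citet{HHP} and \citet{LMS}, who bound the distance to the target $\pi$ up to a discretization error. For strongly convex composite potentials, the squared Wasserstein bias bounds of \citet{HHP} have order $\eta(d+L^2)$. Thus a small stepsize independent of $d$ is the natural choice when one asks for a small error per coordinate. \citet{FH} prove that \eqref{LA} is geometrically ergodic for nonsmooth strongly convex potentials, using a minorization constant that is exponentially small in $d$. Reflection-type couplings \citep{EM} give dimension-free contraction rates from pointwise estimates on the drift, and such estimates see the full jump of $\nabla f$. We are not aware of an earlier contraction estimate that covers interacting kinks at the stepsizes of Table~\ref{table}.

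One can instead change the algorithm by smoothing the potential, as in \citet{DMP}. For smooth sums of ridge functions, \citet{CPW} study dimension-free regimes for the bias. The idea of moving part of the noise to the next step, so that it smooths the potential, appears in \citet{CDJB}. They treat the fluctuation of the subgradient as stochastic gradient noise. Their bound for that chain degenerates in the nondifferentiable limit, which leads them to a perturbed algorithm. We use the same rewriting with a different analysis.

The passage from Wasserstein contraction to divergence bounds is known. Corollary~\ref{cor:KL} combines the reduction of \citet[Theorem 3.2 and Remark 3.4]{AC} with the optimal shifts of \citet[Theorem 3.4]{BFG}. Other convergent privacy bounds beyond the smooth convex setting are given by \citet{AD}, through contraction of the hockey-stick divergence, and by \citet{CL}, under a pointwise H\"older condition on the gradient.

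\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation and collects standard tools. Section~\ref{sec:PABI} proves the trace inequality, the contraction theorem and the divergence bounds. Section~\ref{sec:mixing} gives upper and lower bounds on mixing times, and Section~\ref{sec:privacy} treats privacy. Appendix~\ref{app} proves three elementary Gaussian estimates.

\section{Preliminaries}\label{sec:prelim}

\subsection{Vector Spaces and Convex Functions}

We write $\norm{\cdot}$ for the Euclidean norm, $P_F$ for the orthogonal projection onto a subspace $F$, and $\Pi_\XX$ for the projection onto a nonempty closed convex set $\XX$. A nondecreasing function $\omega:\R_+\to\R_+$ is a \emph{modulus of continuity} of a map $\chi$ if $\norm{\chi(z)-\chi(z')}\le\omega(\norm{z-z'})$ for all $z,z'$.

Throughout, $f:\R^d\to\R$ has the form \eqref{eq:potential}, with $1\le\dim E_i\le r$ and with $g$ either convex or continuously differentiable. For convex functions, $\nabla$ denotes a fixed Borel selection of subgradients, and $\nabla f(x)=\nabla g(x)+\sum_i\nabla f_i(P_ix)$. When we call $g$ \emph{smooth}, we mean that $\omega_0(\delta)=\beta_0\delta$ for some $\beta_0\ge0$. Three examples explain Table~\ref{table}.

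\begin{enumerate}
\item Suppose that $g$ is smooth and $f_i$ is $(p,M_i)$-weakly smooth, meaning that $\omega_i(\delta)=M_i\delta^p$. An $L_i$-Lipschitz term has $p=0$ and $M_i=2L_i$. With $\Lambda=\normop{\sum_iM_iP_i}$ and $s=\sqrt\eta$, condition \eqref{C} reads
\[
\eta\beta_0+r\Lambda\eta^{(1+p)/2}\le10^{-3}.
\]
\item For $\norm{Bx}_{p+1}^{p+1}$, where $B$ has unit rows, we have $r=1$, $M_i\le3$ and $\sum_iP_i=B^\top B$. Hence $\Lambda\le3\normop{B}^2$.
\item Isotropic total variation on a planar grid is a sum of $\sqrt3$-Lipschitz terms with $r=2$. Each pixel appears in at most three terms, so $\Lambda\le6\sqrt3$.
\end{enumerate}

We will use two standard facts.

\begin{lemma}\label{lem:frame}
If $w_i\ge0$, $\sum_iw_iP_i\preceq wI$ and $z_i\in E_i$, then $\norm{\sum_iw_iz_i}^2\le w\sum_iw_i\norm{z_i}^2$.
\end{lemma}

\begin{proof}
For a unit vector $v$, apply Cauchy--Schwarz to $\sum_iw_i\ip{P_iv}{z_i}$.
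\end{proof}

\begin{lemma}\label{lem:split}
Let $E$ be a Euclidean space, and let $\chi:E\to E$ satisfy $\norm{\chi(z)-\chi(z')}\le a$ whenever $\norm{z-z'}\le1$. Then $\norm{\chi(z)-\chi(z')}\le a(1+\norm{z-z'})$ for all $z,z'$, and there is a $2a$-Lipschitz map $\tilde\chi:E\to E$ with $\norm{\chi-\tilde\chi}\le3a$ everywhere.
\end{lemma}

\begin{proof}
The first claim follows by subdividing a segment. It shows that $\chi$ is $2a$-Lipschitz on a maximal $1$-separated subset of $E$. Extend this restriction to $\tilde\chi$ by Kirszbraun's theorem. Every point is within distance one of the subset, so $\norm{\chi-\tilde\chi}\le a+2a$.
\end{proof}

\subsection{Information Theory and Probability Divergences}

The symbols $\xi,\xi',\xi''$ denote standard Gaussian vectors, independent of each other and of all other variables. Distances and divergences between random vectors refer to their laws. Markov kernels act on measures from the right and on functions from the left.

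We use the data-processing inequality, joint convexity of $\KL$, Pinsker's inequality $\normtv{\mu-\nu}\le\sqrt{\KL(\mu\|\nu)/2}$, and the Donsker--Varadhan formula
\begin{equation}\label{eq:DV}
\KL(\mu\|\nu)=\sup_{u\text{ bounded Borel}}\Big\{\int u\,d\mu-\ln\int e^u\,d\nu\Big\}.
\end{equation}
The squared Wasserstein distance $W_2^2(\mu,\nu)$ is the minimum of $\E\norm{Y-Y'}^2$ over all couplings $(Y,Y')$ of $\mu$ and $\nu$. It is jointly convex \citep[Theorem 4.8]{Villani}. Thus a bound $W_2^2(\delta_xQ,\delta_yQ)\le c\norm{x-y}^2$ for all $x,y$ implies $W_2^2(\mu Q,\nu Q)\le cW_2^2(\mu,\nu)$.

\begin{proposition}[\citealt{AGS}, Theorem 8.3.1]\label{prop:BB}
Let $(\mu_\theta)_{\theta\in[0,1]}$ be a weakly continuous curve of probability measures with finite second moments. Suppose that $\partial_\theta\mu_\theta+\dv(V_\theta\mu_\theta)=0$ in the sense of distributions, for a bounded Borel vector field $V$. Then $W_2^2(\mu_0,\mu_1)\le\int_0^1\int\norm{V_\theta}^2d\mu_\theta\,d\theta$.
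\end{proposition}

The following classical estimates are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gauss}
Let $u:\R^d\to\R$ be bounded and Borel, let $b>0$, and set $\bar u(y)=\E u(y+\sqrt b\,\xi)$. For all $y,y'$,
\begin{align}
|\bar u(y)|^2&\le e^{\norm{y-y'}^2/b}\,\E\big[u(y'+\sqrt b\,\xi)^2\big],\label{eq:G1}\\
\norm{\nabla\bar u(y)}^2&\le b^{-1}\,\E\big[u(y+\sqrt b\,\xi)^2\big].\label{eq:G2}
\end{align}
Let $\gamma$ be the standard Gaussian measure on a space $E$ of dimension at most $r$. If $m:E\to\R$ and $a:E\to E$ are bounded and $C^1$, with bounded derivatives, then
\begin{equation}\label{eq:G3}
\int m^2\dv a\,d\gamma\le\sup\norm{a}\,\Big(\sqrt{2r}\norm{m}_{L^2(\gamma)}^2+4\norm{m}_{L^2(\gamma)}\norm{\nabla m}_{L^2(\gamma)}\Big).
\end{equation}
\end{lemma}

\section{Privacy Amplification by Iteration Under a Matrix Modulus of Continuity}\label{sec:PABI}

Fix $s>0$ and a nonempty closed convex set $\XX$, possibly all of $\R^d$. Define the kernels
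\[
G(x,\cdot)=\NN(x,s^2I),\qquad K(x,\cdot)=\text{law of }\Pi_\XX[\Phi(x)+s\xi],\qquad Q=GK.
\]
When $\XX=\R^d$, the iteration $X_{t+1}=\Phi(X_t)+\sqrt2s\,\xi_t$ has kernel $KG$. If it starts at $x$, then
\begin{equation}\label{eq:conj}
X_T\sim\delta_xKQ^{T-1}G\qquad(T\ge1).
\end{equation}
It therefore suffices to study $Q$. We begin with the main estimate, in the normalization $s=1$.

\subsection{A Trace Inequality}\label{sec:trace}

In this subsection we fix the following data.
\begin{itemize}
\item Weights $w_i>0$ with $\sum_iw_iP_i\preceq wI$, where $w\le10^{-3}/r$.
\item Maps $\chi_i,\tilde\chi_i:E_i\to E_i$ of class $C^1$. The Jacobian $H_i$ of $\chi_i$ is bounded, symmetric and positive semidefinite. The map $\tilde\chi_i$ is $2$-Lipschitz, and $\varrho_i=\chi_i-\tilde\chi_i$ satisfies $\norm{\varrho_i}\le3$.
\item A $1.002$-Lipschitz map $\psi:\R^d\to\R^d$ of class $C^1$.
\end{itemize}
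No estimate will depend on $\sup\normop{H_i}$. One should think of $H_i$ as approximating a measure concentrated on the kinks of $f_i$.

After conditioning, the input noise is supported on a subspace. We keep track of the terms that it still smooths.

\begin{definition}
An index $i$ is \emph{free} in a subspace $F\subseteq\R^d$ if $\norm{P_Fa}^2\ge\norm{a}^2/2$ for all $a\in E_i$. We set
\begin{align*}
\Psi_F(x)&=\psi(x)-\sum_{i\text{ not free in }F}w_i\tilde\chi_i(P_ix)-\sum_{i\text{ free in }F}w_i\chi_i(P_ix),\\
H_F(x)&=\sum_{i\text{ free in }F}w_iH_i(P_ix)P_i.
\end{align*}
\end{definition}

By Lemma~\ref{lem:frame}, the first sum is $2w$-Lipschitz. Hence the Jacobian of $\Psi_F$ satisfies
\begin{equation}\label{eq:jac}
\normop{\nabla\Psi_F(x)+H_F(x)}\le1.004.
\end{equation}
For integers $k\ge0$, put
\[
\tau_k=\frac1{k+1},\qquad A_k=100\,r\exp\Big(k+\frac{k^3}{100}\Big).
\]
Only the case $k=0$, $F=\R^d$ of the next result will be used later. The other cases are needed for the induction.

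\begin{proposition}[Trace inequality]\label{prop:trace}
Let $F$ have codimension at most $kr$, let $x\in\R^d$, and let $\rho:\R^d\to\R^d$ be Borel with $\norm\rho\le3\cdot10^{-3}$. Let
\[
X\sim\NN(x,P_F),\qquad Y=\Psi_F(X)+\rho(X)+\sqrt{\tau_k}\,\xi.
\]
For every $i$ free in $F$ and every bounded Borel $u:\R^d\to\R$,
\begin{equation}\label{eq:trace}
\E\Big[\tr H_i(P_iX)\;\E[u(Y)\mid P_iX]^2\Big]\le A_k\,\E\big[u(Y)^2\big].
\end{equation}
For every $v\in\R^d$ and every bounded Borel $V:\R^d\to\R^d$,
\begin{equation}\label{eq:flux}
\big(\E\ip{V(Y)}{H_F(X)v}\big)^2\le A_kw\;\E\ip{v}{H_F(X)v}\;\E\norm{V(Y)}^2.
\end{equation}
\end{proposition}

\begin{proof}
\underline{Two preliminary observations.} First, \eqref{eq:trace} implies \eqref{eq:flux}. Let $V_i=\E[P_iV(Y)\mid P_iX]$, and abbreviate $H_i(P_iX)$ to $H_i$. Applying \eqref{eq:trace} to the coordinates of $P_iV$ in an orthonormal basis of $E_i$ gives
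\[
\E\ip{V_i}{H_iV_i}\le\E\big[\tr H_i\norm{V_i}^2\big]\le A_k\E\norm{P_iV(Y)}^2.
\]
Since the $H_i$ are positive semidefinite, Cauchy--Schwarz gives, with sums over the free indices,
\[
\Big(\sum_iw_i\E\ip{V_i}{H_iP_iv}\Big)^2\le\Big(A_k\sum_iw_i\E\norm{P_iV(Y)}^2\Big)\,\E\ip{v}{H_F(X)v}.
\]
The left side is that of \eqref{eq:flux}, and $\sum_iw_iP_i\preceq wI$ bounds the right side as required.

Second, for every subspace $F$ and every $x$,
\begin{equation}\label{eq:meanH}
\E H_F(X)\preceq7wI.
\end{equation}
Indeed, if $i$ is free, then $P_iX$ is Gaussian on $E_i$ with covariance $C\succeq I/2$. For a unit vector $a\in E_i$, Gaussian integration by parts gives
\[
\E\ip{a}{H_ia}\le2+\E\big[\ip{a}{\varrho_i(P_iX)}\ip{C^{-1}a}{P_iX-P_ix}\big]\le2+3\sqrt2\le7.
\]

We prove the proposition by induction on $\dim F$, simultaneously for all admissible $k$, $x$ and $\rho$. If no index is free, and in particular if $F=\{0\}$, there is nothing to prove. Fix an index $i$ free in $F$. It suffices to establish \eqref{eq:trace}.

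\medskip\noindent
\underline{Conditioning on one term.} Let $E=P_FE_i$ and $F'=F\cap E_i^\perp$. Then $F$ is the orthogonal sum of $E$ and $F'$, and $\dim E=\dim E_i$. Thus $\dim F'<\dim F$, and $F'$ has codimension at most $(k+1)r$. For $z=P_Fa$ with $a\in E_i$,
\[
\norm{P_iz}\norm a\ge\ip za=\norm z^2\ge\norm z\norm a/\sqrt2.
\]
So $P_i$ maps $E$ bijectively onto $E_i$, and its inverse $J:E_i\to E$ has norm at most $\sqrt2$. Write
\[
X=x+Z+X',\qquad Z\sim\gamma:=\NN(0,P_E),\quad X'\sim\NN(0,P_{F'}),
\]
with $Z$ and $X'$ independent. Since $P_iX=P_ix+P_iZ$, conditioning on $P_iX$ is the same as conditioning on $Z$.

Every index free in $F'$ is free in $F$. Let $\mathcal I$ be the set of indices free in $F$ but not in $F'$. For $j\in\mathcal I$, some unit vector of $E_j$ has squared distance more than $1/2$ from $F'$. Hence $\tr((I-P_{F'})P_j)\ge1/2$, and
\[
\sum_{j\in\mathcal I}w_j\le2\tr\Big((I-P_{F'})\sum_jw_jP_j\Big)\le2(k+1)rw.
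\]
By Lemma~\ref{lem:frame}, the remainder
\[
R:=\Psi_F+\rho-\Psi_{F'}=\rho-\sum_{j\in\mathcal I}w_j\,\varrho_j\circ P_j
\]
satisfies
\[
\norm R\le3\cdot10^{-3}+w\sqrt{18(k+1)r}\le R_k,\qquad\text{where }R_k^2:=6\cdot10^{-5}(k+1).
\]

\medskip\noindent
\underline{Removing the remainder.} Let
\[
b=\frac{\tau_k-\tau_{k+1}}2=\frac1{2(k+1)(k+2)}.
\]
Splitting the output noise into three parts, we may realize $Y$ as follows:
\[
Y'=\Psi_{F'}(X)+\sqrt{\tau_{k+1}}\,\xi,\qquad\tilde Y=Y'+\sqrt b\,\xi',\qquad Y=\tilde Y+R(X)+\sqrt b\,\xi''.
\]
Define the bounded continuous function
\[
U(y)=\min_{\norm a\le R_k}\Big(\E\big[u(y+a+\sqrt b\,\xi'')^2\big]\Big)^{1/2}.
\]
By \eqref{eq:G1} and by the definition of $U$, respectively,
\[
\big|\E[u(Y)\mid X,\tilde Y]\big|\le e^{2R_k^2/b}\,U(\tilde Y),\qquad U(\tilde Y)^2\le\E[u(Y)^2\mid X,\tilde Y].
\]
For $z\in E$, let $\E_z$ denote expectation with $Z$ fixed at $z$. Set $m_1(z)=\E_zU(\tilde Y)$ and $m_2(z)=(\E_z[U(\tilde Y)^2])^{1/2}$. Then
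\begin{equation}\label{eq:envelope}
|\E_zu(Y)|\le e^{2R_k^2/b}m_1(z),\qquad0\le m_1\le m_2,\qquad\int m_2^2\,d\gamma\le\E\big[u(Y)^2\big].
\end{equation}

\medskip\noindent
\underline{Using the induction hypothesis.} Let $\bar U(y)=\E U(y+\sqrt b\,\xi')$, so that
\[
m_1(z)=\E\,\bar U\big(\Psi_{F'}(x+z+X')+\sqrt{\tau_{k+1}}\,\xi\big).
\]
Both $\bar U$ and $\Psi_{F'}$ have bounded continuous derivatives, hence so does $m_1$. For a unit vector $v\in E$,
\[
\ip{\nabla m_1(z)}v=\E_z\ip{\nabla\bar U(Y')}{\nabla\Psi_{F'}(X)v}.
\]
With $Z$ fixed at $z$, the pair $(X,Y')$ is the pair of the proposition for $F'$, with level $k+1$, mean $x+z$ and $\rho=0$. We may therefore apply \eqref{eq:flux} to it, with $V=\nabla\bar U$. Together with \eqref{eq:jac} and \eqref{eq:meanH}, this gives
\[
\norm{\nabla m_1(z)}\le\big(1.004+w\sqrt{7A_{k+1}}\big)\big(\E_z\|\nabla\bar U(Y')\|^2\big)^{1/2}.
\]
By \eqref{eq:G2} we conclude that
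\begin{equation}\label{eq:gradm}
\norm{\nabla m_1}\le B_k\,m_2,\qquad B_k:=b^{-1/2}\big(1.004+w\sqrt{7A_{k+1}}\big).
\end{equation}

\medskip\noindent
\underline{Integrating by parts.} Consider the vector field $a(z)=J\varrho_i(P_ix+P_iz)$ on $E$. It has norm at most $3\sqrt2$. Since $P_iJ$ is the identity of $E_i$, its divergence is $\tr\nabla\varrho_i(P_ix+P_iz)$. Therefore
\[
\tr H_i(P_ix+P_iz)\le2r+\dv a(z).
\]
Using \eqref{eq:G3}, \eqref{eq:gradm} and $m_1\le m_2$, we obtain
\[
\int m_1(z)^2\tr H_i(P_ix+P_iz)\,d\gamma(z)\le\big(2r+6\sqrt r+12\sqrt2B_k\big)\int m_2^2\,d\gamma.
\]
The gradient enters \eqref{eq:G3} to the first power, and this is why $A_{k+1}$ appears only under a square root. By \eqref{eq:envelope} and $\tr H_i\ge0$, inequality \eqref{eq:trace} holds with the constant
\begin{equation}\label{eq:constant}
e^{4R_k^2/b}\big(8r+12\sqrt2B_k\big).
\end{equation}

\medskip\noindent
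\underline{Closing the recursion.} The definitions and $w\le10^{-3}/r$ give
\begin{gather*}
\frac{4R_k^2}b\le\frac{(k+1)^3}{1000},\qquad b^{-1/2}\le\sqrt2(k+2)\le2\sqrt2\,e^{k/2},\\
w\sqrt{7A_{k+1}}\le0.044\exp\Big(\frac k2+\frac{(k+1)^3}{200}\Big).
\end{gather*}
Thus $12\sqrt2B_k\le51\exp(k+(k+1)^3/200)$, and \eqref{eq:constant} is at most $59r\exp(k+0.006(k+1)^3)$. Convexity of the cube gives $(k+1)^3\le\frac{25}{16}k^3+25$. So \eqref{eq:constant} is at most
\[
59e^{0.15}\,r\exp(k+k^3/100)\le A_k,
\]
which completes the induction.
\end{proof}

\subsection{The Contraction Theorem}

We can now prove our main result. Let
\[
\bar f_s(x)=\E\sum_if_i\big(P_i(x+s\xi)\big)
\]
be the Gaussian smoothing of the sum in \eqref{eq:potential}. It is convex and differentiable.

\begin{theorem}\label{thm:main}
Suppose that \eqref{C} holds, and let $\varphi$ be a modulus of continuity of $I-2\eta\nabla g$. Then, for all $x,y\in\R^d$,
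\[
W_2^2(\delta_xQ,\delta_yQ)\le\frac{\norm{x-y}^2+\varphi(\norm{x-y})^2}2-\eta\ip{\nabla\bar f_s(x)-\nabla\bar f_s(y)}{x-y}.
\]
The inner product is nonnegative, so the last term may be dropped.
\end{theorem}

\begin{proof}
Since $\Pi_\XX$ is nonexpansive, we may assume $\XX=\R^d$. A term with $\omega_i(s)=0$ is affine and can be moved into $g$ without changing $\omega_0$, $\varphi$ or the claimed inequality. So assume $\omega_i(s)>0$ for $i\ge1$.

\medskip\noindent
\underline{Normalization.} Set $w_i=\eta\omega_i(s)/s$ for $i\ge0$, and $w=\|\sum_{i\ge1}w_iP_i\|_{\mathrm{op}}$. Condition \eqref{C} says that $w_0+rw\le10^{-3}$. Measuring lengths in units of $s$, the map $\Phi$ becomes $I-\Gamma_0-\Gamma$, where
\begin{equation}\label{eq:normal}
\Gamma_0(x)=\frac\eta s\nabla g(sx),\qquad\Gamma(x)=\sum_{i\ge1}w_i\chi_i(P_ix),\qquad\chi_i(z)=\frac{\nabla f_i(sz)}{\omega_i(s)},
\end{equation}
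and both noise vectors become standard. In these units, let $v=y-x$, $X=x+\xi$, and
\[
\Delta_0=\Gamma_0(X+v)-\Gamma_0(X),\qquad\Delta=\Gamma(X+v)-\Gamma(X).
\]
We will show that
\begin{equation}\label{eq:star}
W_2^2(\delta_xQ,\delta_yQ)\le\norm v^2-2\E\ip v{\Delta_0}+2\E\norm{\Delta_0}^2-\E\ip v\Delta.
\end{equation}
The first three terms sum to $\frac12(\norm v^2+\E\norm{v-2\Delta_0}^2)$. Hence \eqref{eq:star} gives the theorem on returning to the original units.

Lemma~\ref{lem:split} provides $2$-Lipschitz maps $\tilde\chi_i$ within distance $3$ of $\chi_i$, and a $2w_0$-Lipschitz map $\tilde\Gamma_0$ within distance $3w_0$ of $\Gamma_0$. Convolve each pair with a compactly supported mollifier. These bounds are preserved. Moreover, $\chi_i$ becomes the gradient of a $C^\infty$ convex function, and its Jacobian is bounded because $\chi_i$ was the sum of a Lipschitz map and a bounded map. As the mollifier shrinks, the mollified maps converge almost everywhere, with a uniform linear growth bound. Their values at $X$ and $X+v$ therefore converge in $L^2$, and both sides of \eqref{eq:star} converge. It thus suffices to prove \eqref{eq:star} for the mollified maps, which satisfy the assumptions of Section~\ref{sec:trace}.

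\medskip\noindent
\underline{Moving the argument of the nonsmooth terms.} For $\theta\in[0,1]$, let
\[
Y_\theta=X-\Gamma_0(X)-\Gamma(X+\theta v)+\xi'.
\]
All indices are free in $\R^d$, so $H:=H_{\R^d}$ is the Jacobian of $\Gamma$. Differentiating the expectation of a test function shows that the laws of $Y_\theta$ solve the continuity equation with the bounded field
\[
V_\theta(z)=-\E[H(X+\theta v)v\mid Y_\theta=z].
\]
Apply Proposition~\ref{prop:trace} with $k=0$, $F=\R^d$, the Gaussian input $X+\theta v$, and
\[
\psi(z)=z-\theta v-\tilde\Gamma_0(z-\theta v),\qquad\rho(z)=(\tilde\Gamma_0-\Gamma_0)(z-\theta v).
\]
These maps are admissible because $w_0\le10^{-3}$, and the output is $Y_\theta$. For $V=V_\theta$, the left side of \eqref{eq:flux} is $(\E\norm{V_\theta(Y_\theta)}^2)^2$. Since $A_0w\le1/10$, we obtain
\[
\E\norm{V_\theta(Y_\theta)}^2\le\tfrac1{10}\E\ip v{H(X+\theta v)v}.
\]
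Integrating in $\theta$ and using Proposition~\ref{prop:BB} gives
\begin{equation}\label{eq:move}
W_2^2(Y_0,Y_1)\le\tfrac1{10}\E\ip v\Delta.
\end{equation}

\medskip\noindent
\underline{Conclusion.} We have $Y_0\sim\delta_xQ$ and $Y_1-\Delta_0+v\sim\delta_yQ$. Couple $Y_0$ and $Y_1-\Delta_0$ optimally, add $v$ to the second vector, and expand the square. The cross term depends only on the means, so
\[
W_2^2(\delta_xQ,\delta_yQ)\le\norm v^2-2\E\ip v{\Delta_0+\Delta}+W_2^2(Y_0,Y_1-\Delta_0).
\]
By the triangle inequality and \eqref{eq:move}, the last term is at most $\frac15\E\ip v\Delta+2\E\norm{\Delta_0}^2$. Since $\ip v\Delta\ge0$, this proves \eqref{eq:star}.
\end{proof}

\subsection{Consequences of Theorem~\ref{thm:main}}\label{sec:consequences}

Under \eqref{C}, the theorem gives
\begin{equation}\label{eq:ch}
W_2^2(\delta_xQ,\delta_yQ)\le c\norm{x-y}^2+h\qquad(x,y\in\R^d),
\end{equation}
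with constants that do not depend on the terms $f_i$.
\begin{enumerate}
\item Let $g$ be smooth and $\kappa$-strongly convex, with $\kappa\ge0$. Since $\eta\beta_0\le10^{-3}$, the map $I-2\eta\nabla g$ is $(1-2\eta\kappa)$-Lipschitz. We may take $c=1-\eta\kappa$ and $h=0$.
\item Let $g$ be convex and $L$-Lipschitz. Expanding the square gives $\varphi(\delta)^2=\delta^2+16\eta^2L^2$. We may take $c=1$ and $h=8\eta^2L^2$.
\item Let $g$ be smooth and $(\lambda,\kappa)$-strongly dissipative in the sense of \citet{BFG}, that is, $\ip{\nabla g(x)-\nabla g(y)}{x-y}\ge\kappa\norm{x-y}^2-\lambda$. Expanding the square gives $c=1-2\eta\kappa+2\eta^2\beta_0^2$ and $h=2\eta\lambda$.
\end{enumerate}

The Wasserstein modulus \eqref{eq:ch} suffices for the KL form of PABI. We include a short proof by duality.

\begin{corollary}\label{cor:KL}
Suppose that \eqref{eq:ch} holds with $c>0$, and let $a_t=c^{t-1}/\big(2s^2\sum_{j=0}^{t-1}c^j\big)$. For all $T\ge1$ and all probability measures $\mu,\nu$ with finite second moments,
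\[
\KL(\mu Q^{T-1}G\,\|\,\nu Q^{T-1}G)\le a_TW_2^2(\mu,\nu)+h\sum_{t=1}^{T-1}a_t.
\]
The same bound holds for $\KL(\mu Q^T\|\nu Q^T)$. In particular, if \eqref{C} holds and $g$ is convex and smooth, both divergences are at most $W_2^2(\mu,\nu)/(2s^2T)$.
\end{corollary}

\begin{proof}
Write $G_T=Q^{T-1}G$ and $h_T=h\sum_{t<T}a_t$. By joint convexity and \eqref{eq:DV}, it suffices to prove that
\begin{equation}\label{eq:logH}
G_Tu(x)\le\ln G_Te^u(y)+a_T\norm{x-y}^2+h_T
\end{equation}
for bounded Borel $u$. For $T=1$, this follows from the formula for the KL divergence between Gaussians. By data processing, that case also holds with $Q$ in place of $G$.

Assume \eqref{eq:logH}, and let $z\in\R^d$. Integrate it against an optimal coupling of $\delta_xQ$ and $\delta_zQ$, and then use the one-step inequality for $Q$:
\begin{align*}
G_{T+1}u(x)&\le Q(\ln G_Te^u)(z)+ca_T\norm{x-z}^2+h_{T+1}\\
&\le\ln G_{T+1}e^u(y)+a_1\norm{z-y}^2+ca_T\norm{x-z}^2+h_{T+1}.
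\end{align*}
Minimizing over $z$ completes the induction, because $1/a_1+1/(ca_T)=1/a_{T+1}$. The bound for $Q^T=G_TK$ follows by data processing.
\end{proof}

\section{Mixing Time Bounds for the Langevin Algorithm}\label{sec:mixing}

In this section $s=\sqrt\eta$ and $0<\varepsilon<1$.

\subsection{Strongly Convex Case}

\begin{theorem}\label{thm:strong}
Suppose that \eqref{C} holds and that $g$ is smooth and $\kappa$-strongly convex, with $\kappa>0$. Then \eqref{LA} has a unique stationary distribution $\pi_\eta$. If $X_0=x$, then $\normtv{\mathbb P_{X_T}-\pi_\eta}\le\varepsilon$ for all
\[
T\ge1+\frac2{\eta\kappa}\ln\frac{3\big(\sqrt d+\sqrt\eta\norm{\nabla f(x)}\big)}{\eta\kappa\varepsilon}.
\]
\end{theorem}

\begin{proof}
Take $\XX=\R^d$ and $c=1-\eta\kappa$. Since $\Phi$ has linear growth, $Q$ preserves finiteness of second moments. By \eqref{eq:ch}, it is a $\sqrt c$-contraction for the complete metric $W_2$, so it has a fixed point $\nu$. The measure $\pi_\eta=\nu G$ is stationary for \eqref{LA}, because $\nu GKG=\nu QG=\nu G$.

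Next we bound the initial distance. In the notation of \eqref{eq:normal}, taking traces gives $\sum_{i\ge1}w_i\le wd$. For every $z$, Lemmas~\ref{lem:frame} and~\ref{lem:split} give
\[
\E\norm{\Gamma(z+\xi)-\Gamma(z)}^2\le w\sum_{i\ge1}w_i\E(1+\norm{P_i\xi})^2\le4w^2d.
\]
Also, $\Gamma_0$ is $w_0$-Lipschitz. So the $L^2$ norm of $\eta\nabla f(x+s\xi)-\eta\nabla f(x)$ is at most $2\cdot10^{-3}\sqrt{\eta d}$. It follows that $W_2(\delta_x,\delta_xQ)$ and $W_2(\delta_x,\delta_xK)$ are both at most
\[
\ell:=\eta\norm{\nabla f(x)}+2\sqrt{\eta d}.
\]
From $W_2(\delta_x,\nu)\le\ell+\sqrt c\,W_2(\delta_x,\nu)$ and $1-\sqrt c\ge\eta\kappa/2$, we get $W_2(\delta_xK,\nu)\le3\ell/(\eta\kappa)$. By \eqref{eq:conj} and Corollary~\ref{cor:KL},
\[
\KL(\mathbb P_{X_T}\|\pi_\eta)\le\frac{c^{T-1}}{2\eta}\Big(\frac{3\ell}{\eta\kappa}\Big)^2.
\]
Pinsker's inequality gives the claim. Convergence from every starting point implies uniqueness.
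\end{proof}

\subsection{Convex Case on a Compact Set}

Let $\XX$ be convex and compact, with diameter $D>0$. The kernel $Q$ describes the projected Langevin algorithm with split noise,
\begin{equation}\label{SPLA}\tag{SPLA}
\widehat X_{t}=X_t+s\xi_t,\qquad X_{t+1}=\Pi_\XX\big[\widehat X_t-\eta\nabla f(\widehat X_t)+s\xi_t'\big].
\end{equation}
Like the usual projected algorithm, it uses one subgradient, one projection and total noise variance $2\eta$ per step. The subgradient may be evaluated outside $\XX$. We write $T_{mix,TV}(\varepsilon)$ for the first time at which a chain is within total variation $\varepsilon$ of its stationary distribution from every starting point in $\XX$.

\begin{theorem}\label{thm:convex}
Suppose that \eqref{C} holds and that $g$ is convex and smooth. Then \eqref{SPLA} has a unique stationary distribution, and
\[
T_{mix,TV}(\varepsilon)\le\Big\lceil\frac{D^2}\eta\Big\rceil\cdot\lceil\log_2(1/\varepsilon)\rceil.
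\]
\end{theorem}

\begin{proof}
Let $\overline T=\lceil D^2/s^2\rceil$. By Corollary~\ref{cor:KL} and Pinsker's inequality,
\begin{equation}\label{eq:dobrushin}
\big\|\delta_xQ^{\overline T}-\delta_yQ^{\overline T}\big\|_{\mathrm{TV}}\le\tfrac12\qquad(x,y\in\XX).
\end{equation}
Thus $Q^{\overline T}$ contracts total variation by a factor $1/2$ on probability measures on $\XX$. It has a unique fixed point, which is also fixed by $Q$ because the two kernels commute. Iterating the contraction gives the bound.
\end{proof}

\subsection{Lower Bounds}

Two simple examples show the role of the hypotheses. In both, the chain remembers the phase of an oscillation across a kink.

\begin{proposition}\label{prop:lower}
In each of the following cases there are two starting points such that no probability measure is within total variation $1/4$ of both laws of $X_T$.
\begin{enumerate}
\item The chain is $X_{t+1}=\Pi_\XX[X_t-\eta\nabla f(X_t)+\sqrt{2\eta}\,\xi_t]$, with $f=\norm\cdot_1$ and $\XX=\{a(1,\dots,1):|a|\le\eta/3\}$, and $T<\frac14e^{\eta d/9}$.
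\item The chain is \eqref{LA} on $\R$, with $f(x)=L|x|+\kappa x^2/2$ and $0<\eta\kappa\le1$, and $T<\frac14e^{(\eta\kappa)^2\eta L^2/16}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case, start from $a=\pm\eta/3$. The coordinate $a$ moves to the projection onto $[-\eta/3,\eta/3]$ of $a-\eta\operatorname{sign}(a)+\sqrt{2\eta/d}\,\xi$, where $\xi\sim\NN(0,1)$. For $a\ne0$, the mean of this variable has sign opposite to $a$ and absolute value at least $2\eta/3$. So the sign is reversed except with probability at most $q=e^{-\eta d/9}$.

In the second case, let $x_*=\eta L/(2-\eta\kappa)$ and start from $\pm x_*$. If $0<X_t<2x_*$, then
\[
X_{t+1}+x_*=(1-\eta\kappa)(X_t-x_*)+\sqrt{2\eta}\,\xi_t.
\]
So $-2x_*<X_{t+1}<0$ unless $\sqrt{2\eta}|\xi_t|\ge\eta\kappa x_*$. This has probability at most $q=e^{-(\eta\kappa)^2\eta L^2/16}$. The case $-2x_*<X_t<0$ is symmetric.

In both cases the sign alternates during the first $T$ steps with probability at least $1-Tq>3/4$. The two laws of $X_T$ therefore give mass more than $3/4$ to disjoint sets, and any probability measure gives mass at most $1/2$ to one of these sets.
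\end{proof}

In the first example, Theorem~\ref{thm:convex} gives $T_{mix,TV}(1/4)\le2\lceil4\eta d/9\rceil$ for \eqref{SPLA} whenever $2\sqrt\eta\le10^{-3}$. Splitting the noise thus gives an exponential speedup. The example also shows that a restriction $\eta\lesssim1/L^2$, as in \citet{BFG}, is needed for the usual projected algorithm to mix in $O(D^2/\eta)$ steps.

In the second example, fix $\eta\kappa=10^{-4}$. The lower bound is exponential in $\eta L^2$, while the expression in Theorem~\ref{thm:strong} at $x=\pm x_*$ is logarithmic in it. Since $\eta\beta(\sqrt\eta)=\eta\kappa+2\sqrt\eta L$, that theorem fails if the constant in \eqref{C} is replaced by a sufficiently large one.

\section{Privacy Analysis of Noisy Gradient Descent}\label{sec:privacy}

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if, for all neighboring data sets $S,S'$ and all events $O$,
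\[
\mathbb P[\mathcal A(S)\in O]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in O]+\delta.
\]
Suppose that each data set $S$ defines an objective $f_S$ of the form \eqref{eq:potential}, with smooth part $g_S$, and that
\begin{equation}\label{eq:sens}
\sup_x\norm{\nabla f_S(x)-\nabla f_{S'}(x)}\le2L/n
\end{equation}
for neighbors. This holds for an average of $n$ losses that are $L$-Lipschitz, plus any regularizer independent of the data. Let $s=\eta\sigma/\sqrt2$. We consider two full-batch algorithms, each of which starts at a fixed point $x$ and returns $X_T$.
\begin{enumerate}
\item[(a)] Each $g_S$ is $\kappa$-strongly convex with $\kappa>0$, and $X_{t+1}=X_t-\eta\nabla f_S(X_t)+\eta\sigma\xi_t$. We set $\overline T=1/(\eta\kappa)$.
\item[(b)] Each $g_S$ is convex, and the iteration is \eqref{SPLA} on a convex compact set of diameter $D>0$, with the present value of $s$. We set $\overline T=\lceil D^2/s^2\rceil$.
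\end{enumerate}

\begin{theorem}\label{thm:privacy}
Suppose that every $f_S$ satisfies \eqref{C}, that \eqref{eq:sens} holds, and that $n\sigma\ge3L\sqrt{\overline T}$. For every $T\ge1$ and $0<\delta<1$, each of the two algorithms is $(\varepsilon,\delta)$-differentially private with
\[
\varepsilon=\frac{12L\sqrt{\overline T}}{n\sigma}\ln\frac4\delta.
\]
\end{theorem}

\begin{proof}
As in \citet{AT22}, we pay only for a final window of iterations. Put
\[
\zeta=\frac{2\eta L}{ns}=\frac{2\sqrt2L}{n\sigma},\qquad\ell=\ln\frac4\delta,\qquad k=\lceil2\ell\overline T\rceil.
\]
Then $\zeta^2\overline T\le1$ and $k\le3\ell\overline T$. Let $X_T$ and $X_T'$ be the outputs on neighbors $S$ and $S'$. Let $X_T''$ be the output of a hybrid run, which uses $S$ in the last $\min\{k,T\}$ iterations and $S'$ before them.

\medskip\noindent
\underline{Comparing $X_T''$ and $X_T'$ by composition.} These runs differ in at most $k$ iterations. In each of them, Gaussian noise of variance at least $s^2$ is added to a vector of sensitivity at most $\zeta s$. By R\'enyi composition \citep[Proposition 1]{Mironov}, the divergence of order $\alpha$ between the outputs is at most $\alpha k\zeta^2/2$. By \citet[Proposition 3]{Mironov},
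\[
\mathbb P[X_T''\in O]\le e^{\varepsilon'}\mathbb P[X_T'\in O]+\frac\delta2,\qquad\varepsilon'=\frac{\alpha k\zeta^2}2+\frac{\ln(2/\delta)}{\alpha-1}.
\]
The optimal choice of $\alpha>1$ gives
\[
\varepsilon'\le k\zeta^2/2+\zeta\sqrt{2k\ell}\le\big(\tfrac32+\sqrt6\big)\zeta\sqrt{\overline T}\,\ell\le\varepsilon.
\]

\medskip\noindent
\underline{Comparing $X_T$ and $X_T''$ by contraction.} It remains to show that these outputs are within total variation $\delta/2$. Their laws are equal if $T\le k$, so assume $T>k$.

In case (b), inequality \eqref{eq:dobrushin}, whose proof holds for any $s$ satisfying \eqref{C}, bounds the distance by $2^{-\lfloor2\ell\rfloor}\le2e^{-\ell}=\delta/2$.

In case (a), let $c=1-\eta\kappa$ and $\mu_t=\delta_xK_SQ_S^{t-1}$, and define $\mu_t'$ in the same way from $S'$. By \eqref{eq:sens} and \eqref{eq:ch},
\[
W_2(\mu_1,\mu_1')\le\zeta s,\qquad W_2(\mu_{t+1},\mu_{t+1}')\le\sqrt c\,W_2(\mu_t,\mu_t')+\zeta s.
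\]
Hence $W_2(\mu_t,\mu_t')\le2\zeta s\overline T$ for all $t$. The laws of $X_T$ and $X_T''$ are $\mu_{T-k}Q_S^kG$ and $\mu_{T-k}'Q_S^kG$. Since $c^k\le e^{-2\ell}\le1/2$, we have $\sum_{j=0}^kc^j\ge\overline T/2$. Corollary~\ref{cor:KL} now gives
\[
\KL(X_T\|X_T'')\le\frac{e^{-2\ell}}{s^2\overline T}\,(2\zeta s\overline T)^2\le4e^{-2\ell}.
\]
By Pinsker's inequality, the total variation distance is at most $\sqrt2e^{-\ell}\le\delta/2$.
\end{proof}

\begin{remark}
If the terms $f_i$ are $L_i$-Lipschitz, then \eqref{C} holds whenever
\[
\eta\beta_0\le5\cdot10^{-4}\qquad\text{and}\qquad\sigma\ge6000\,r\,\Big\|\sum_iL_iP_i\Big\|_{\mathrm{op}}.
\]
For smooth convex losses with the regularizer $\lambda\norm x_1$, the operator norm equals $\lambda$ for every data set. For convex $L$-Lipschitz losses of linear predictions $\ip{a_i}x$, with unit feature vectors $a_i$, it equals $L\normop{\frac1n\sum_ia_ia_i^\top}$, which is $L/d$ for isotropic features. In this second example the condition depends on the features, so the conclusion is label privacy: the features are public and neighbors differ in one label.
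\end{remark}

\appendix

\section{Gaussian Estimates}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The density of $\NN(y,bI)$ with respect to $\NN(y',bI)$ has second moment $e^{\norm{y-y'}^2/b}$ under the latter measure. Cauchy--Schwarz gives \eqref{eq:G1}.

For a unit vector $v$, we have $\ip{\nabla\bar u(y)}v=b^{-1/2}\E[u(y+\sqrt b\,\xi)\ip\xi v]$. Cauchy--Schwarz gives \eqref{eq:G2}.

For \eqref{eq:G3}, write $\norm\cdot_2$ for the norm of $L^2(\gamma)$, and let $\Theta=\int\norm z^2m(z)^2\,d\gamma(z)$. Integration by parts gives
\[
\Theta=\dim E\,\norm m_2^2+2\int m\ip z{\nabla m}\,d\gamma\le r\norm m_2^2+\frac\Theta2+2\norm{\nabla m}_2^2.
\]
Hence $\sqrt\Theta\le\sqrt{2r}\norm m_2+2\norm{\nabla m}_2$. A second integration by parts gives
\begin{align*}
\int m^2\dv a\,d\gamma&=\int\big(m^2\ip za-2m\ip{\nabla m}a\big)\,d\gamma\\
&\le\sup\norm a\,\norm m_2\big(\sqrt\Theta+2\norm{\nabla m}_2\big),
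\end{align*}
and \eqref{eq:G3} follows.
\end{proof}

\end{document}
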